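\documentclass[11pt]{amsart}
\usepackage{times}
\usepackage{amssymb}
\usepackage{hyperref}
\usepackage{a4wide}

\title{Bounds for binary codes relative to the generalized distance of many points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{defi}{Definition}[section]
\newtheorem{definition}[defi]{Definition}
\newtheorem{proposition}[defi]{Proposition}
\newtheorem{theorem}[defi]{Theorem}
\newtheorem{remark}[defi]{Remark}
\newtheorem{lemma}[defi]{Lemma}

\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\F}{{\mathbb{F}}}
\newcommand{\E}{{\mathbb{E}}}
\newcommand{\PP}{{\mathbf{P}}}
\newcommand{\QQ}{{\mathbf{Q}}}
\newcommand{\cG}{{\mathcal{G}}}
\newcommand{\cF}{{\mathcal{F}}}
\newcommand{\cE}{{\mathcal{E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ub}{\overline{u}}
\newcommand{\card}{\operatorname{card}}
\newcommand{\Hel}{\operatorname{Hel}}
\newcommand{\KL}{\operatorname{KL}}
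\newcommand{\dev}{\operatorname{dev}}
\newcommand{\daff}{d^{\operatorname{aff}}}

\begin{document}

\begin{abstract}
For large $k$ and $1/k\leq\delta<1$, we prove that binary codes, linear or
not, in which any $k$ words have generalized distance at least $\delta n$
have asymptotic rate at most $(1-\delta)(1-2^{-O(k\log\log k/\log k)})$.
The classical bounds stay within $O(2^{-k})$ of $1-\delta$. As a
consequence, decoding a fixed fraction of erasures at gap $\gamma\to0$ from
capacity requires lists of size superlogarithmic in $1/\gamma$.
\end{abstract}

\maketitle

\section{Introduction}

Let $H_n:=\F_2^n$. The generalized Hamming distance $d(x_1,\dots,x_k)$ of
$k$ words of $H_n$ is the dimension of the smallest subcube that contains
them. With the notation of Bachoc and Z\'emor \cite{BZ}, we write
$A_{k-1}(n,d,m)$ for the largest size of a code in which any $k$ distinct
words have generalized distance at least $m$. These are exactly the codes
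that correct $m-1$ erasures with lists of size $k-1$. When the constraint
bears only on affinely independent $k$-tuples, we write
$A_{k-1}(n,\daff,m)$. This larger quantity was introduced in \cite{CLZ} to
extend the generalized weights of \cite{W} to non linear codes. For
$f=d,\daff$, with logarithms in base $2$, we set
\begin{equation*}
R_{k}(f,\delta):=\limsup_{n\to\infty}\frac1n\log A_{k-1}(n,f,\lceil\delta n\rceil).
\end{equation*}

Cohen, Litsyn and Z\'emor \cite{CLZ} gave asymptotic bounds of Hamming,
Plotkin and Elias type for this problem. Bachoc and Z\'emor \cite{BZ} put
these bounds in finite form, and improved them for $k=3$ and $n\leq 20$ by
semidefinite programming. When $k$ grows, the classical bounds all collapse
onto the Singleton bound $R_k\leq1-\delta$. Together with random coding
and expurgation, they give
\begin{equation}\label{known}
\Omega_\delta(2^{-k})\leq 1-\delta-R_k(d,\delta)\leq \frac{h(\delta)}{k-1},
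\end{equation}
where $h$ is the binary entropy. Thus the list size needed at rate
$1-\delta-\gamma$ is of order between $\log(1/\gamma)$ and $1/\gamma$. To our
knowledge, the left hand side of \eqref{known} has not been improved for
general codes. More is known for linear codes \cite{HKLY,ABL}. In
particular, they need lists of size $\Omega(1/\gamma)$ \cite{Gu}, but this
relies on the fact that $k$ independent words span $2^k$ codewords.

The same question for errors goes back to Blinovskii \cite{Bli}, see
\cite{GN}. For the average radius it was recently settled by Zhang and
Shangguan \cite{ZS}. Both \cite{GN} and \cite{ZS} let one word near the
center of a ball compensate for many distant words. No such compensation is
possible in a subcube.

The aim of this paper is to show that the gap in \eqref{known} is not
exponentially small in $k$. We first prove a bound in finite length.

\begin{theorem}\label{main}
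There is an absolute constant $K_0$ with the following property. Let
$K\geq K_0$ be an integer and let $\eta:=2^{-K^{7500K}}$. If
\begin{equation*}
\eta^{-1}(\log n)^2\leq m\leq \eta n\quad\text{and}\quad 2\leq k\leq K\log(n/m),
\end{equation*}
then
\begin{equation*}
A_{k-1}(n,d,m)\leq A_{k-1}(n,\daff,m)\leq 2^{\,n-(1+\eta)m}.
\end{equation*}
\end{theorem}

The point is that $K$ can be arbitrarily large. When $m/n\to 0$, the
Hamming bound gains a constant factor over the Singleton redundancy $m$
only as long as $k$ is below $\log(n/m)$. By puncturing, we deduce:

\begin{theorem}\label{asym}
There are absolute constants $C_0$ and $k_0$ such that, for $k\geq k_0$ and
$1/k\leq\delta<1$,
\begin{equation*}
R_k(d,\delta)\leq R_k(\daff,\delta)\leq(1-\delta)\Big(1-2^{-C_0k\log\log k/\log k}\Big).
\end{equation*}
In particular, for fixed $\delta\in(0,1)$ and $\gamma\to0$, a family of
binary codes of growing length and rate at least $1-\delta-\gamma$ that is
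list decodable from a fraction $\delta$ of erasures needs lists of size
\begin{equation*}
\Omega\Big(\log(1/\gamma)\,\frac{\log\log(1/\gamma)}{\log\log\log(1/\gamma)}\Big).
\end{equation*}
\end{theorem}

These results concern large $k$, and their interest lies in the non linear
case. They do not affect the numerical tables of \cite{BZ} for $k=3$, and
they leave open whether the gap in \eqref{known} is polynomial in $1/k$.

The proof builds a subcube in many rounds. A packing argument produces a
sunflower of about $\log(n/m)$ codewords, whose support uses a constant
fraction of the $m$ available coordinates. We erase this support and start
again. For a linear code this is the classical passage to a residual code;
D'yachkov and Rykov \cite{DR} used a similar recursion for superimposed
codes. For a non linear code there is an obstacle, because the neighborhood
of the sunflower could be depleted of codewords. Most of our work consists
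in choosing sunflowers for which this does not happen.

Several tools are borrowed. The second moment of a set planted in a random
superset is used in the proof \cite{MNSZ} of the spread lemma of
\cite{ALWZ}. Our use of the chain rule in Section \ref{smooth} is a form of
the pinning argument \cite{Mon}. The coupling of Section \ref{sunflower} is
a variant of Marton's \cite{Mar}, and plays the role of reverse
hypercontractivity \cite{MOS}. None of these results is assumed.

The paper is organized as follows. Section \ref{systems} translates the
problem into set systems, and Section \ref{puncturing} studies their random
puncturing. Section \ref{regular} extracts a system with no dense spots.
Sections \ref{smooth} and \ref{sunflower} carry out one round of the
construction. Section \ref{proofs} proves the two theorems, and Section
\ref{comparison} compares them with the classical bounds.

\section{Set systems and their residuals}\label{systems}

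Up to the end of the proof of Theorem \ref{main}, $K$ is a large integer and
\begin{equation*}
\eps:=K^{-2500K},\qquad \theta_0:=(20K)^{-2}.
\end{equation*}
The constants in $O(\cdot)$ are absolute, and inequalities are asserted for
$K$ larger than an absolute constant. For instance $\log(1/\eps)\leq K^2$.
We often use $h(\theta)\leq2\sqrt\theta$. Sets are identified with their
characteristic vectors over $\F_2$.

\subsection{Systems}

\begin{definition}
An $(N,u,k)$-system is a family $\cG$ of subsets of an $N$-element set
$\Omega$ such that the members contained in any set of size at most $u$ span
a space of dimension less than $k$. We also require that
$\ell=\ell(\cG):=\log(N/u)$ satisfies
\begin{equation*}
\ell\geq\eps^{-3}\quad\text{and}\quad k\leq K\ell .
\end{equation*}
For $w\leq u$, let $\cG_w$ be the set of members of size $w$, and let
\begin{equation*}
\mu_w(\cG):=|\cG_w|\binom uw\Big/\binom Nw .
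\end{equation*}
The ratio of the pair $(\cG,w)$ is $\theta:=w/u$. For $|V|<u$, the residual
of $\cG$ is the family $\cG/V:=\{S\setminus V: S\in\cG\}$ on
$\Omega\setminus V$. When $w$ is understood, we put
\begin{equation*}
\nu_y(V):=\card\{S\in\cG_w: |S\setminus V|=y\}.
\end{equation*}
\end{definition}

Every system has $k\geq1$ and $u/N\leq\eps$.

\begin{proposition}\label{basic} The following hold for an $(N,u,k)$-system:
\begin{enumerate}
\item $\mu_w(\cG)\leq 2^k$ and $|\cG_w|\geq 2^{\ell w}\mu_w(\cG)$.
\item $\nu_y(V)\leq 2^k|(\cG/V)_y|$ for $y\leq u-|V|$.
\item If $V$ contains $b\geq 0$ linearly independent members, then $\cG/V$ is an
$(N-|V|,u-|V|,k-b)$-system, and
$\ell\leq\ell(\cG/V)\leq\ell+\log\frac{u}{u-|V|}$.
\end{enumerate}
\end{proposition}

\begin{proof}
A set of size at most $u$ contains at most $2^k$ members. This gives (ii),
and also the first part of (i), because $\mu_w(\cG)$ is the average number of
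members of size $w$ in a $u$-set. The second part follows from
$\binom Nw/\binom uw\geq(N/u)^w$.

For (iii), let $U\subset\Omega\setminus V$ with $|U|\leq u-|V|$. The members
contained in $U\cup V$ span a space of dimension less than $k$, and its
projection on $U$ has a kernel of dimension at least $b$. The bounds on
$\ell(\cG/V)$ are immediate.
\end{proof}

Unless otherwise stated, we apply (iii) with $b=0$.

\begin{definition}
The pair $(\cG,w)$ is $g$-critical if
\begin{equation*}
(\log N)^2\leq g,\qquad \mu_w(\cG)\geq2^{-g},\qquad |\cG_w|\geq2^k .
\end{equation*}
\end{definition}

\begin{remark}\label{rem}
The first condition gives $k\leq\ell^2\leq g$, so that factors $2^k$ and $N$
are absorbed in $2^{O(g)}$. If $g\leq u$ and $\theta\geq\theta_0/4$, the third
condition follows from the other two by Proposition \ref{basic} (i).
\end{remark}

The next statement is a Hamming type bound.

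\begin{proposition}\label{small}
If $(\cG,w)$ is $g$-critical with $g\leq u/(10K)$, then $\theta\geq\theta_0$.
\end{proposition}

\begin{proof}
Assume $\theta<\theta_0$, so that $h(\theta)\leq 1/(10K)$. Since
$|\cG_w|\geq2^k$, there are $k$ independent members of size $w$, whence
$kw>u$. Let $p:=\lfloor u/(2k)\rfloor\leq w$. By averaging, some set of size
$w-p$ lies in at least
\begin{equation*}
\mu_w(\cG)\binom{N-w+p}{p}\Big/\binom uw\geq 2^{p\ell-g-h(\theta)u}
\end{equation*}
members of $\cG_w$. As $p\ell\geq u/(2K)-\ell$, the exponent is at least
$u/(5K)\geq k$. So $k$ of these members are independent. Their union has size
at most $w+kp\leq u$, a contradiction.
\end{proof}

\subsection{The Hellinger distance}

For probability distributions on a finite set, let $\KL(P\|Q)$ be the relative
entropy and let $\Hel(P,Q):=\sum(\sqrt P-\sqrt Q)^2$. We recall that
$\sqrt{\Hel}$ is a distance which does not increase under maps, and that
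$\Hel(P,Q)$ is at most $\KL(P\|Q)$ and at most $\sum|P-Q|$. For every set $A$,
\begin{equation}\label{hel1}
P(A)\leq 2Q(A)+2\Hel(P,Q).
\end{equation}
Since $\Hel(P,Q)\leq\sum(P-Q)^2/(P+Q)\leq2\Hel(P,Q)$, we also have
\begin{equation}\label{hel2}
\Hel(P,Q)\leq36\Hel\big(P,(1-q)P+qQ\big)\quad\text{for } 1/3\leq q\leq 1.
\end{equation}
Let $\omega$ be the uniform distribution on $\Omega$. For a random element $X$
of $\Omega$ and a random variable $Y$, we put
\begin{equation*}
\dev(X\mid Y):=\E\,\Hel(\operatorname{law}(X\mid Y),\omega)
=\Hel\big(\operatorname{law}(Y,X),\operatorname{law}(Y)\otimes\omega\big).
\end{equation*}
This quantity does not increase when $Y$ is replaced by a function of $Y$.

\section{Random puncturing}\label{puncturing}

In this section, $\cG$ is an $(N,u,k)$-system with $\cG_w\neq\emptyset$, and
$u_1$ is an integer. We assume
\begin{equation}\label{range}
\theta_0\leq\theta\leq0.55,\qquad \max(\ell^2,2^{-\ell/4}u)\leq u_1\leq \frac{u}{200K}.
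\end{equation}
We take the following notations:
\begin{equation*}
t:=\Big\lfloor\frac{(u_1+1)(w+1)}{u+2}\Big\rfloor,\quad x:=u_1-t,\quad
e:=\Big\lceil\frac{3u_1}{\ell}\Big\rceil,\quad \ub:=u-w,\quad N_1:=N-u+u_1 .
\end{equation*}
The integer $t$ is a mode of the hypergeometric distribution
$\binom{u_1}{i}\binom{u-u_1}{w-i}/\binom uw$, and $|t-\theta u_1|\leq1$. We
have $e\leq4u_1/\ell<\min(t,x)$, $2t\leq w$ and $x\leq\ub$.

Let $S$ be uniform in $\cG_w$. Given $S$, let $(s_1,\dots,s_w)$ be a uniform
ordering of $S$ and, independently, let $D$ be a uniform subset of
$\Omega\setminus S$ of size $\ub-x$. For $t\leq j\leq2t$, we define
\begin{equation*}
P_j:=D\cup\{s_{j+1},\dots,s_w\},\qquad Y_j:=(s_{e+1},\dots,s_j;P_j).
\end{equation*}
Thus $Y_j$ hides $e$ elements of $S$, shows $j-e$ of them, and mixes the
others with $D$. A $w$-subset of $\Omega$ is \emph{compatible} with $Y_j$ if it
contains $s_{e+1},\dots,s_j$ and has exactly $w-j$ elements in $P_j$. The
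number of compatible $w$-sets is
\begin{equation*}
M_j:=\binom{u-x-j}{w-j}\binom{N-u+x+e}{e},
\end{equation*}
and we let $c(Y_j)$ be the number of those that belong to $\cG$.

Given $S$, the probability that a fixed $w$-set $S'$ is compatible with $Y_j$
depends only on $y=|S'\setminus S|$ and on $j$. We denote it by $q_y$. Then
\begin{equation}\label{sum}
\E[c(Y_j)\mid S]=\sum_{y\leq w}\nu_y(S)q_y,\qquad
M_j=\sum_{y\leq w}\binom wy\binom{N-w}{y}q_y .
\end{equation}

\begin{proposition}\label{punct} With the above notations:
\begin{enumerate}
\item The pair $(S,P_t)$ is uniform among the pairs $(S,V)$ with
$S\in\cG_w$, $|V|=u-u_1$ and $|S\setminus V|=t$. The average $\overline\nu$ of
$\nu_t(V)$ over all sets $V$ of size $u-u_1$ satisfies
\begin{equation*}
\overline\nu\geq\frac{\mu_w(\cG)}{N}\binom{N_1}{t}\Big/\binom{u_1}{t}.
\end{equation*}
\item $\Phi_j:=\binom Ne\theta^j(1-\theta)^x\geq1$ and $M_j\geq\binom uw$.
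\item $q_y=0$ for $y>\ub$. For $y\leq\min(w,\ub)$,
\begin{equation*}
\nu_y(S)q_y\leq2^k\mu_y(\cG/S)\binom Ne\Big(1-\frac yw\Big)^{j-e}\Big(1-\frac y{\ub}\Big)^{x-e}.
\end{equation*}
\item If $|(\cG/S)_y|<2^k$ or $\mu_y(\cG/S)\leq2^{-8u_1}$, then $\nu_y(S)q_y\leq4^k$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The first assertion is clear. We have
$\overline\nu=|\cG_w|\binom{u-u_1}{w-t}\binom{N_1}{t}/\binom Nw$, and the mode
$t$ has probability at least $1/(u_1+1)\geq 1/N$.

(ii) From $\binom Ne\geq2^{e\ell}$ we get
$\log\Phi_j\geq3u_1-2h(\theta)u_1-O(\log K)\geq u_1/2$. Both $j/w$ and $x/\ub$
are at most $3u_1/u$, and $j+x\leq 2u_1$. Hence
\begin{equation*}
\binom{u-x-j}{w-j}\Big/\binom uw\geq\Big(\frac{w-j}{u}\Big)^j\Big(\frac{\ub-x}{u}\Big)^x
\geq2^{-u_1/4}\theta^j(1-\theta)^x .
\end{equation*}
Moreover $\binom{N-u+x+e}{e}\geq2^{-e}\binom Ne$ and $e\leq u_1/4$, which gives
$M_j\geq\binom uw$.

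(iii) Let $A:=S'\setminus S$. If $S'$ is compatible with $Y_j$, then
$s_{e+1},\dots,s_j\in S'$ and $|A\setminus D|\leq e$. These two events are
independent given $S$. The first one has probability at most $(1-y/w)^{j-e}$.
The second one is impossible if $y>\ub$. Otherwise, add to $D$ a uniform
$e$-subset $D'$ of $\Omega\setminus(S\cup D)$. When $|A\setminus D|\leq e$, we
have $A\subset D\cup D'$ with probability at least $1/\binom Ne$. So the
second event has probability at most
\begin{equation*}
\binom Ne\frac{\binom{\ub-x+e}{y}}{\binom{N-w}{y}}\leq
\binom Ne\Big(1-\frac y{\ub}\Big)^{x-e}\frac{\binom{\ub}{y}}{\binom{N-w}{y}} .
\end{equation*}
We conclude with Proposition \ref{basic} (ii).

(iv) The first case follows from Proposition \ref{basic} (ii). The second one
follows from (iii), because
$\log\binom Ne\leq e(\ell+\log(3u/e))\leq2e\ell\leq8u_1$.
\end{proof}

\section{Regular systems}\label{regular}

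\begin{definition}
An $(N_0,u_0,k)$-system $\cF$ is $g_0$-regular of weight $w_0$ if all its
members have size $w_0$ and if, for every integer $y$ with $g_0\leq y\leq w_0$,
every set of size $w_0-y$ lies in at most
\begin{equation*}
2^{g_0}\binom{N_0-u_0}{y}\Big/\binom{u_0}{w_0}
\end{equation*}
members.
\end{definition}

We obtain such a system by lowering the ratio as long as possible, then
puncturing at random, and finally discarding the dense spots.

\begin{proposition}\label{purify}
Let $\zeta:=\eps^{3+2/\eps}$, and let $(\cG,w)$ be $\zeta u$-critical with
ratio at most $1/2$. Then some residual of $\cG$ has a subfamily $\cF$ which
is an $(N_0,u_0,k)$-system and has the following properties, for some $w_0$ and
for $g_0:=K^3\eps u_0$:
\begin{enumerate}
\item $(\cF,w_0)$ is $g_0$-critical, with ratio at most $1/2+K^{-3}$.
\item $\cF$ is $g_0$-regular of weight $w_0$.
\end{enumerate}
\end{proposition}

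\begin{proof}
We start with $g:=\zeta u$, and always let $u_1:=\lceil g/\eps\rceil$. If there
are $S\in\cG_w$ and $y$ such that $(\cG/S,y)$ is $8u_1$-critical with ratio at
most $\theta-\eps$, we replace $(\cG,w,g)$ by $(\cG/S,y,8u_1)$ and repeat. Each
step multiplies $g/u$ by a factor between $1$ and $\eps^{-2}$, and there are
at most $1/\eps$ steps. When the process stops, we therefore have
$\zeta\leq g/u\leq\eps^3$, and $\theta_0\leq\theta\leq1/2$ by Proposition
\ref{small}. Since $\zeta\geq2^{-\ell/4}$, condition \eqref{range} holds. We
apply Section \ref{puncturing} with $j=t$, and note that $g\leq\eps u_1\leq 2g$.

If $y\leq(\theta-\eps)\ub$, then $(\cG/S,y)$ is not $8u_1$-critical, so
$\nu_y(S)q_y\leq4^k$ by Proposition \ref{punct} (iv). If
$y>(\theta-\eps)\ub$, then
\begin{equation*}
1-\frac yw\leq\theta\Big(1+\frac{\eps}{\theta^2}\Big),\qquad
1-\frac y{\ub}\leq(1-\theta)(1+2\eps).
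\end{equation*}
We have $\mu_y(\cG/S)\leq2^k$, $t\eps/\theta^2=O(K^2g)$ and
$(\theta(1-\theta))^{-e}\leq2^{g}$. So Proposition \ref{punct} (iii) gives
$\nu_y(S)q_y\leq2^{O(K^2g)}\Phi_t$. As $\Phi_t\geq1$ and
$\theta^t(1-\theta)^x\leq1/\binom{u_1}{t}$, summing over $y$ leads to
\begin{equation}\label{second}
\overline c:=\E\,c(Y_t)\leq2^{O(K^2g)}\binom Ne\Big/\binom{u_1}{t}.
\end{equation}

Call a pair $(S,V)$ as in Proposition \ref{punct} (i) bad if some subset of
$S\setminus V$ of size $t-e$ lies in more than $2\binom te\overline c$ members
$S'\in\cG_w$ with $|S'\setminus V|=t$. Given $(S,P_t)$, the set
$\{s_{e+1},\dots,s_t\}$ is uniform among $\binom te$ sets. Hence at most half
of the pairs are bad, and some $V$ belongs to at least $\overline\nu/2$ pairs
that are not bad. Let $\cF\subset\cG/V$ consist of the sets $S\setminus V$
coming from these pairs, so that $(N_0,u_0,w_0)=(N_1,u_1,t)$. Then
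$|\cF|\geq2^{-k-1}\overline\nu$ and $\mu_t(\cF)\geq2^{-O(g)}$. With Remark
\ref{rem}, this proves (i).

We have $\binom te\leq2^{u_1h(4/\ell)}\leq2^{g}$, $e\leq g$ and
$\binom Ne\leq2^e\binom{N_0-t+e}{e}$. By \eqref{second}, among the $t$-sets that
contain a given set of size $t-e$, the proportion of members of $\cF$ is at
most $2^{O(K^2g)}/\binom{u_0}{t}$. By averaging, the same holds for a set of
size $t-y$ with $y\geq e$. Such a set lies in at most
$\binom{N_0}{y}\leq2^{O(\eps u_0)}\binom{N_0-u_0}{y}$ sets of size $t$. Since
$g_0\geq K^3g$, we obtain (ii).
\end{proof}

\section{Smooth random members}\label{smooth}

\begin{definition}
Let $\cG$ be an $(N,u,k)$-system, let $S$ be a random member of $\cG_w$, not
necessarily uniform, and let $(s_1,\dots,s_w)$ be a uniform ordering of $S$.
We say that $S$ is $g$-smooth if:
\begin{enumerate}
\item[(S1)] every value of $(s_1,\dots,s_w)$ has probability at most $2^g\binom uwN^{-w}$;
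\item[(S2)] $\dev(s_i\mid s_1,\dots,s_{i-1})\leq g/u$ for all $i\leq w-\lceil4u/\ell\rceil$.
\end{enumerate}
\end{definition}

It is essential that (S2) excludes only $O(u/\ell)$ indices. This is what will
allow sunflowers with about $\ell$ petals.

\begin{proposition}\label{smoothing}
Let $\cF$ and $g_0$ be as in Proposition \ref{purify}, and let $\cG=\cF/V_0$ be
an $(N,u,k)$-system. Assume that $(\cG,w)$ is $g$-critical, with
$g_0\leq g\leq K^{-30}u$ and $\theta\leq0.55$. Let
$u_1:=\lfloor u/(200K)\rfloor$. Then there are a set $V$ of size $u-u_1$, an
integer $t$ with $|t-\theta u_1|\leq1$, and an $O(K^2g)$-smooth random member of
$(\cG/V)_t$.
\end{proposition}

\begin{proof}
By Proposition \ref{small}, condition \eqref{range} holds, and we use the
notations of Section \ref{puncturing}. Note that $u/N\leq\eps\leq g/u$.

\smallskip
\emph{The variable $Y_{2t}$ is almost uniform.} Let $S\in\cG_w$. If $y<g_0$,
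then $y/\ub<\theta_0$. By Proposition \ref{small}, the pair $(\cG/S,y)$ is not
$\ub/(10K)$-critical. Since $\ub/(10K)\geq8u_1$, Proposition \ref{punct} (iv)
gives $\nu_y(S)q_y\leq4^k$.

If $y\geq g_0$, each set counted by $\nu_y(S)$ comes from a member of $\cF$
with $w_0-w$ elements in $V_0$ and $w-y$ elements in $S$. By regularity,
\begin{equation*}
\nu_y(S)\leq\binom{|V_0|}{w_0-w}\binom wy\,2^{g_0}\frac{\binom{N_0-u_0}{y}}{\binom{u_0}{w_0}}
\leq2^{g_0}\frac{\binom wy\binom{N-w}{y}}{\binom uw}.
\end{equation*}
Here we have used $N_0-u_0=N-u$ and
$\binom{|V_0|}{w_0-w}\binom uw\leq\binom{u_0}{w_0}$. From \eqref{sum} and
$M_{2t}\geq\binom uw$, we obtain
\begin{equation*}
\E\,c(Y_{2t})\leq N4^k+2^{g_0}M_{2t}\Big/\binom uw\leq2^{O(g)}M_{2t}\Big/\binom uw .
\end{equation*}

Let $\Delta_j$ be the relative entropy of $Y_j$ with respect to the law that it
would have if $S$ were uniform among all $w$-subsets of $\Omega$. The ratio of
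the two laws is $c(Y_j)\binom uw/(\mu_w(\cG)M_j)$. By Jensen's inequality,
$\Delta_{2t}=O(g)$.

\smallskip
\emph{A single element is almost uniform.} The variable $Y_{j+1}$ is equivalent
to $(Y_j,s_{j+1})$, and under the reference law $s_{j+1}$ is uniform in $P_j$
given $Y_j$. Let $z$ be a uniform element of $P_j$. The chain rule gives
\begin{equation*}
\Delta_{j+1}-\Delta_j=\KL\big(\operatorname{law}(Y_j,s_{j+1})\,\|\,\operatorname{law}(Y_j,z)\big).
\end{equation*}
We fix $j$ with $t\leq j<2t$ for which this is $O(g/t)$. Let $z'$ be a uniform
element of $D$. The law of $(Y_j,z)$ is a mixture of the laws of
$(Y_j,s_{j+1})$ and of $(Y_j,z')$, and the latter has weight $|D|/|P_j|\geq1/3$.
By \eqref{hel2}, the value of $\Hel$ on these last two laws is $O(g/t)$.

We now remove the distinguished element from $P_j$. It follows that $\Hel$ is
also $O(g/t)$ on the laws of
\begin{equation*}
\big((s_{e+1},\dots,s_j;P_{j+1}),\,s_{j+1}\big)\quad\text{and}\quad
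\big((s_{e+1},\dots,s_j;P_j\setminus\{z'\}),\,z'\big).
\end{equation*}
Given $(s_1,\dots,s_w)$ and $D\setminus\{z'\}$, the element $z'$ is uniform on a
set of size at least $N-u$. So the second law is within $2u/N$, for $\Hel$, of
a product $Q\otimes\omega$. Therefore the first law is within $O(g/t)$ of
$Q\otimes\omega$, and its first marginal is within $O(g/t)$ of $Q$. By the
triangle inequality,
\begin{equation*}
\dev(s_{j+1}\mid s_{e+1},\dots,s_j,P_{j+1})=O(g/t).
\end{equation*}
This remains true if $s_t,\dots,s_j$ are merged into the set $P_{j+1}$. Since
the $s_i$ are exchangeable, we can then relabel them and get
\begin{equation}\label{one}
\dev(s_{t-e}\mid s_1,\dots,s_{t-e-1},P_t)=O(g/t)=O(K^2g/u_1).
\end{equation}

\smallskip
\emph{Choice of $V$.} By Proposition \ref{punct} (i), the probability that
$P_t=V$ is proportional to $\nu_t(V)$. Hence $\nu_t(P_t)\geq\overline\nu/4$
with probability at least $3/4$. By Markov's inequality, there is a set $V$
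such that $\nu_t(V)\geq\overline\nu/4$ and such that \eqref{one} holds, up to a
factor $4$, conditionally on $P_t=V$.

Under this conditioning, $S\setminus V$ is a random member of $(\cG/V)_t$, and
$(s_1,\dots,s_t)$ is a uniform ordering of it. Each value of this sequence has
probability at most
\begin{equation*}
\frac{2^k}{\nu_t(V)\,t!}\leq2^{O(g)}\binom{u_1}{t}N_1^{-t},
\end{equation*}
because $t/N_1\leq\eps$. This is (S1). Replacing $\omega$ by the uniform
distribution on $\Omega\setminus V$ changes only the constant in \eqref{one},
and by exchangeability the bound extends to all indices $i\leq t-e$. Finally
$\ell(\cG/V)\leq5\ell/4$, so that $e\leq\lceil4u_1/\ell(\cG/V)\rceil$. This
gives (S2).
\end{proof}

\section{Erasing a sunflower}\label{sunflower}

\subsection{A coupling}

Let $\alpha$ and $\beta$ be distributions on $\Omega$. We put
$\kappa:=\Hel(\alpha,\omega)+\Hel(\beta,\omega)$ and
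\begin{equation*}
\Gamma:=\{z\in\Omega:\ N\alpha(z),N\beta(z)\in[0.9,1.1]\},\qquad
\overline\beta:=\frac{\beta-\frac34\alpha1_\Gamma}{1-\frac34\alpha(\Gamma)} .
\end{equation*}
Then $\overline\beta$ is a distribution, and $\overline\beta\leq4\beta$. Let $a$
have law $\alpha$. With probability $\frac341_\Gamma(a)$, we set $\xi:=1$ and
$b:=a$. Otherwise we set $\xi:=0$ and draw $b$ from $\overline\beta$. The
element $b$ has law $\beta$. We define
\begin{equation*}
\lambda:=\frac1{N\beta(b)}\ \text{ if }\xi=1,\qquad
\lambda:=\big(4-3\cdot1_\Gamma(a)\big)\frac{\overline\beta(b)}{\beta(b)}\ \text{ if }\xi=0 .
\end{equation*}
We compare this rule with the \emph{ideal rule}, which sets $\xi:=1$ and $b:=a$
with probability $3/4$, and otherwise sets $\xi:=0$ and draws $b$ from
$\omega$. Given $a$, the probability of $(\xi,b)$ under the first rule is
$\lambda N\beta(b)$ times its probability under the ideal rule.

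\begin{lemma}\label{coupling}
We have $\alpha(\Omega\setminus\Gamma)=O(\kappa)$ and $\E\lambda\leq1+O(\kappa)$.
\end{lemma}

\begin{proof}
Outside $\Gamma$ we have
$\omega=O\big((\sqrt\alpha-\sqrt\omega)^2+(\sqrt\beta-\sqrt\omega)^2\big)$. With
\eqref{hel1}, the set $\Omega\setminus\Gamma$ thus has measure $O(\kappa)$ for
each of $\omega$, $\alpha$ and $\beta$. On $\Gamma$ the three distributions are
comparable, so $\sum_\Gamma(\alpha-\beta)^2/\beta$ and
$\sum_\Gamma(\omega-\beta)^2/\beta$ are $O(\kappa)$. The case $\xi=1$
contributes to $\E\lambda$ the amount
\begin{equation*}
\frac34\sum_\Gamma\frac{\alpha\omega}{\beta}
=\frac34\sum_\Gamma\Big(\alpha+\omega-\beta+\frac{(\alpha-\beta)(\omega-\beta)}{\beta}\Big)
\leq\frac34+O(\kappa).
\end{equation*}
The case $\xi=0$ contributes
\begin{equation*}
\Big(\frac14\alpha(\Gamma)+4\alpha(\Omega\setminus\Gamma)\Big)
\Big(1+\sum_{\beta>0}\frac{(\overline\beta-\beta)^2}{\beta}\Big).
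\end{equation*}
Since $|\overline\beta-\beta|\leq3|\alpha(\Gamma)\beta-\alpha1_\Gamma|$, the last
sum is $O(\kappa)$. As $\kappa\leq4$, this contribution is at most $1/4+O(\kappa)$.
\end{proof}

\subsection{The residual of a random sunflower}

\begin{proposition}\label{round}
Let $\cG$ be an $(N,u,k)$-system such that $\cG_w$ has a $g$-smooth random
member, where
\begin{equation*}
\theta_0/2\leq\theta\leq0.6,\qquad\max\big((\log N)^2,\eps u\big)\leq g\leq K^{-20}u .
\end{equation*}
Then there are a set $V$ and an integer $y$ such that:
\begin{enumerate}
\item $\cG/V$ is an $(N',u',k')$-system with $u'\geq0.3u$ and $k'\leq k-\ell/400$.
\item $(\cG/V,y)$ is $O(K^2g)$-critical, and $|y/u'-\theta|\leq K^{-3}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $e:=\lceil4u/\ell\rceil$, $p:=6e$ and $B:=\lfloor\ell/300\rfloor$. Then
$p<w$, $Bp\leq u/10$, and $v:=w-p+Bp\leq0.7u$.

\smallskip
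\emph{The sunflower.} We draw the first $w-p$ terms of the ordered smooth
member, and then $B$ conditionally independent continuations of length $p$. We
obtain $B+1$ ordered blocks, with underlying sets $W=(W_0,W_1,\dots,W_B)$. Each
$W_0\cup W_c$ with $c\geq1$ belongs to $\cG_w$. Given $W$, the orderings of the
blocks are uniform and independent. Let $V$ be a set of size $v$, determined by
$W$, that contains all the blocks.

A \emph{slot} is a pair $(c,z)$ with $z\in W_c$, so there are $v$ slots. A slot
is \emph{repeated} if $z$ also lies in another block; this cannot happen for
$c=0$. Let $R$ be the number of repeated slots. For $c\geq1$, by (S2),
\eqref{hel1} and conditional independence, the first element of block $c$ lies
in another block with probability $O(g/u)$. By exchangeability, so does each
of its elements. Hence $\E R=O(g)$.

Let $n_c$ be a mode of the binomial distribution with parameters $|W_c|$ and
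$4\theta/3$. Let $(a_1,\dots,a_\tau)$ be the concatenation of the first $n_c$
terms of block $c$, for $c=0,\dots,B$. We have $n_c\leq0.8p+1\leq p-e$ for
$c\geq1$, and
\begin{equation*}
\big|\tau-\tfrac43\theta v\big|\leq B+1,\qquad \tau\leq\tfrac{14}{15}w+\ell<w-e .
\end{equation*}
Let $\alpha_i$ be the law of $a_i$ given $a_1,\dots,a_{i-1}$. By (S2),
conditional independence and the monotonicity of $\dev$, we have
$\E\Hel(\alpha_i,\omega)\leq g/u$.

\smallskip
\emph{A further member.} We now generate $b_1,\dots,b_w$. Let $\beta_i$ be the
law of $s_i$ given $(s_1,\dots,s_{i-1})=(b_1,\dots,b_{i-1})$. For $i\leq\tau$,
we obtain $(\xi_i,b_i)$ from $a_i$ by the coupling of $\alpha_i$ and $\beta_i$,
using fresh randomness. This also defines $\kappa_i$, $\Gamma_i$ and
$\lambda_i$. For $i>\tau$, we set $\xi_i:=0$ and draw $b_i$ from $\beta_i$. We
denote by $\PP$ the joint law of the ordered blocks, of $\xi$ and of $b$.

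Given $(a_j,\xi_j,b_j)_{j<i}$, the element $a_i$ has law $\alpha_i$, and so
$b_i$ has law $\beta_i$. Therefore $(b_1,\dots,b_w)$ has the law of
$(s_1,\dots,s_w)$. In particular $S^*:=\{b_1,\dots,b_w\}$ belongs to $\cG_w$,
and $\E\sum_{i\leq\tau}\kappa_i=O(g)$.

Let $T$ be the set of the slots of those $a_i$ for which $\xi_i=1$. Let $Z$ be
the number of indices $i$ with $\xi_i=0$ and $b_i\in V$, and let
$\Lambda:=\prod_{i\leq\tau}\lambda_i$. We have
\begin{equation}\label{y}
y:=|S^*\setminus V|=w-|T|-Z .
\end{equation}
We bound $Z$, $|T|$ and $\Lambda$ in turn.

For $i\leq\tau$, the index $i$ is counted in $Z$ with probability at most
$4\,\E\beta_i(V)$. For $i>\tau$, this probability equals
$\E\beta_{\tau+1}(V)$, by exchangeability. Both are $O(g/u)$ by \eqref{hel1}
and (S2), so $\E Z=O(g)$.

The variable $|T|$ differs from a binomial variable with parameters $\tau$ and
$3/4$ by at most $\card\{i:a_i\notin\Gamma_i\}$. Lemma \ref{coupling} gives
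$\E\big||T|-\theta v\big|=O(\sqrt u+g)=O(\sqrt{gu})$.

By the same lemma, for a suitable absolute constant $C$, the products
$\prod_{j\leq i}\lambda_j\exp(-C\kappa_j)$ form a nonnegative supermartingale.
Hence $\Lambda\exp(-C\sum\kappa_i)$ has expectation at most $1$.

By Markov's inequality, there is $g_1=O(g)$ with $g_1\geq g$ such that the event
\begin{equation*}
\cE:\quad R\leq g_1,\quad Z\leq g_1,\quad\big||T|-\theta v\big|\leq\sqrt{g_1u},\quad\Lambda\leq2^{g_1}
\end{equation*}
satisfies $\PP(\cE)\geq1/2$. We view $\cE$ as a subset of the support of $\PP$.

\smallskip
\emph{Change of measure.} Let $\QQ$ be the law obtained with the same ordered
blocks, when the ideal rule is used for $i\leq\tau$ and $b_i$ is uniform for
$i>\tau$. On the support of $\PP$, we have
$\PP/\QQ=\Lambda N^w\prod_{i\leq w}\beta_i(b_i)$. By (S1),
\begin{equation}\label{lower}
\QQ(\cE)\geq2^{-O(g)}\Big/\binom uw\geq2^{-O(g)}\theta^w(1-\theta)^{u-w}.
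\end{equation}

Next we bound $\QQ(\cE)$ from above, conditionally on $W$. If the $n_c$ were
drawn independently from their binomial distributions, the slots would belong
to $T$ independently, each with probability $\theta$. Since the $n_c$ are
modes, a given value of $T$ has probability at most
$N^{B+1}\theta^{|T|}(1-\theta)^{v-|T|}$. We have $N^{B+1}\leq2^g$. On $\cE$, by
\eqref{y}, this probability is thus at most
\begin{equation*}
2^g\theta^{-g_1}\,\theta^{w-y}(1-\theta)^{v-w+y}.
\end{equation*}
Given $W$ and $T$, the remaining $w-|T|$ terms of $b$ are uniform and
independent. So a given $w$-set is equal to $S^*$ with probability at most
$1/\binom N{w-|T|}\leq1/\binom Ny$.

Finally, on $\cE$, the set $T$ consists of all but at most $R+Z\leq2g_1$ of the
slots whose element lies in $S^*$. Given $W$ and $S^*$, the number of possible
values of $T$ is therefore at most $(3u/g_1)^{2g_1}$. This is $2^{O(K^2g)}$,
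because $u/g\leq1/\eps$. Summing over $T$, $S^*$ and $y$, we find an outcome in
$\cE$ whose $V$ and $y$ satisfy
\begin{equation}\label{upper}
\QQ(\cE)\leq2^{O(K^2g)}\frac{\nu_y(V)}{\binom Ny}\theta^{w-y}(1-\theta)^{v-w+y}.
\end{equation}

\smallskip
\emph{Conclusion.} We fix this outcome and put $u':=u-v\geq0.3u$. By \eqref{y},
$|y-\theta u'|=O(\sqrt{gu})$, so that $|y/u'-\theta|\leq K^{-3}$. From
\eqref{lower}, \eqref{upper} and Proposition \ref{basic} (ii),
\begin{equation*}
\mu_y(\cG/V)\geq2^{-O(K^2g)}\binom{u'}{y}\theta^y(1-\theta)^{u'-y}.
\end{equation*}
The binomial probability on the right is at least
\begin{equation*}
\frac1{u'+1}\exp\Big(-\frac{(y-\theta u')^2}{\theta(1-\theta)u'}\Big)\geq2^{-O(K^2g)}.
\end{equation*}
With Remark \ref{rem}, this proves (ii).

At least $B-R/p\geq\ell/400$ of the blocks $W_1,\dots,W_B$ have a slot that is
not repeated. The corresponding members $W_0\cup W_c$ lie in $V$. They are
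linearly independent, because each has an element that belongs to none of the
others. Proposition \ref{basic} (iii) now gives (i).
\end{proof}

\section{The upper bounds for $d_{k-1}$ and $\daff_{k-1}$}\label{proofs}

\begin{proof}[Proof of Theorem \ref{main}]
The first inequality holds because affinely independent words are distinct.
For the second one, let $C\subset H_n$ be a code in which any $k$ affinely
independent words have generalized distance at least $m$, and assume that
$|C|>2^{n-(1+\eta)m}$. We note that $\eta=2^{-\eps^{-3}}$.

Let $u:=m-1$ and $w:=\lfloor u/2\rfloor$. By the Elias--Bassalygo averaging
argument, some translate $\cG$ of $C$ has $|\cG_w|\geq2^{-n}|C|\binom nw$.
Linearly independent vectors are affinely independent, so $\cG$ is an
$(n,u,k)$-system. Let $\ell_0:=\ell(\cG)$. We have
\begin{equation*}
\mu_w(\cG)\geq2^{-(1+\eta)m}\frac{2^u}{u+1}\geq2^{-3\eta m},\qquad 3\eta m\leq\zeta u .
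\end{equation*}
Hence $(\cG,w)$ is $\zeta u$-critical, and Proposition \ref{purify} provides
$\cF$ and $g_0$.

We claim that for $0\leq i\leq400K$ there is a residual $\cG^{(i)}$ of $\cF$
which is an $(N^{(i)},u^{(i)},k^{(i)})$-system, and a weight $w^{(i)}$ for which
it is $g^{(i)}$-critical, with
\begin{equation*}
g_0\leq g^{(i)}\leq K^{6i+3}\eps u^{(i)},\qquad
\frac{w^{(i)}}{u^{(i)}}\leq\frac12+\frac{2i+1}{K^3},\qquad
k^{(i)}\leq k-\frac{i\ell_0}{400}.
\end{equation*}
For $i=0$ we take $\cF$ itself. Assume the claim for some $i<400K$. Then
$g^{(i)}\leq K^{-30}u^{(i)}$, and the ratio lies in $[\theta_0,0.55]$ by
Proposition \ref{small}. So Proposition \ref{smoothing} applies. It multiplies
$g/u$ by $O(K^3)$ and changes the ratio by at most $K^{-3}$, so its output
satisfies the assumptions of Proposition \ref{round}. The latter multiplies
$g/u$ by $O(K^2)$ and changes the ratio by at most $K^{-3}$. It lowers $k$ by at
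least $\ell_0/400$, because $\ell$ does not decrease in residuals. In both
steps we may assume that $g$ does not decrease. The total factor $O(K^5)$ is at
most $K^6$, and the claim follows.

For $i=400K$ we get a system with $k^{(i)}\leq k-K\ell_0\leq0$, which is
impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{asym}]
When $j<m$ coordinates are deleted, each word of the punctured code has at most
$2^k$ preimages, and affinely independent words lift to affinely independent
words. Thus
\begin{equation*}
A_{k-1}(n,\daff,m)\leq2^kA_{k-1}(n-j,\daff,m-j).
\end{equation*}
Let $K$ be the largest integer with $K^{7500K}\leq\sqrt k$. Then $K$ is of
order $\log k/\log\log k$, and $\eta\geq2^{-\sqrt k}$. Let $\rho:=2^{-2k/K}$.
For large $k$ we have $K\geq K_0$, $\rho<\eta$ and $\rho<1/k\leq\delta$.

With $m=\lceil\delta n\rceil$, we choose $j$ such that $(m-j)/(n-j)\to\rho$ as
$n\to\infty$. Since $k<K\log(1/\rho)$, Theorem \ref{main} applies to
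$(n-j,m-j)$ for large $n$, and gives
\begin{equation*}
\log A_{k-1}(n,\daff,m)\leq k+n-m-\eta(m-j).
\end{equation*}
As $n-j\geq n-m$, we obtain $R_k(\daff,\delta)\leq(1-\delta)(1-\eta\rho)$, where
$\eta\rho\geq2^{-3k/K}$. This is the announced bound. The statement on list
sizes follows by solving for $k$, since $R_k(d,\delta)$ is nondecreasing in $k$.
\end{proof}

\section{Comparison with the classical bounds}\label{comparison}

For the generalized distance, the bounds of \cite{CLZ} and
\cite[Section 5]{BZ} have the following asymptotic forms. The Hamming bound
reads $R_k\leq1-h(\delta/k)$. The Elias bound reads $R_k\leq1-h(\lambda)$, where
\begin{equation*}
\delta=1-\lambda^k-(1-\lambda)^k,\qquad0\leq\lambda\leq1/2,
\end{equation*}
and the Plotkin bound is the case $\lambda=1/2$.

\begin{proposition}
For large $k$, the right hand side of each of these bounds is at least
$1-\delta-2^{2-k}$.
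\end{proposition}

\begin{proof}
The inequality $h(\lambda)-a\lambda\leq\log(1+2^{-a})$ settles the Hamming
bound. It also settles the Elias bound for $\lambda\leq k^{-2}$, where
$\delta\geq(k-1)\lambda$. For $k^{-2}\leq\lambda\leq1/10$, we have
$\delta\geq\frac12\min(k\lambda,1)\geq h(\lambda)$. For $\lambda\geq1/10$, let
$z:=1-2\lambda$. Then $1-\delta$ is an even polynomial in $z$ with nonnegative
coefficients, whence $1-\delta\leq2^{1-k}+4(0.9)^kz^2$. On the other hand
$1-h(\lambda)\geq z^2/2$.
\end{proof}

Applying these bounds to a punctured or shortened code only multiplies their
gain over the Singleton bound by a factor at most $1$. For every fixed
$\delta\in(0,1)$ and all large $k$, Theorem \ref{asym} therefore improves them
by a factor exponential in $n$, and it raises the lower bound in \eqref{known}
from order $2^{-k}$ to $2^{-o(k)}$.

\end{document}
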